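\documentclass[twoside]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mD}{{\mathsf D}}
\newcommand{\mG}{{\mathsf G}}
\newcommand{\mM}{{\mathsf M}}
\newcommand{\mS}{{\mathsf S}}
\newcommand{\mT}{{\mathsf T}}
\newcommand{\F}{{\mathscr F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\large\bf\noindent TRANSFER OF SEQUENTIAL PROCEDURES BETWEEN THE DENSITY AND WHITE NOISE MODELS UNDER ARBITRARY LOSS: THE SHARP H\"OLDER THRESHOLD}

\vspace*{10mm}

{\small
We compare two ways of observing an unknown density $f$ on $[0,1]^d$: sampling from $f$, and observing $2\sqrt f$ in Gaussian white noise. The density ranges over a H\"older ball of order $s$ and is bounded away from zero. For $s>d$, every sequential procedure in either model has a counterpart in the other whose risk, for all non-negative loss functions at once, is at most $1+\eps$ times as large. The average sample number is multiplied by at most $\rho(f)+\eps$, up to an additive constant depending on $\eps$. Here $\rho(f)$ is the largest ratio of the Kullback--Leibler divergences of the two models, and it cannot be improved. For $s\leq d$, no finite factor works for all $\eps$, in either direction. For $s<d$, the optimal sample numbers can differ by a power, although for $d=1$ the models are equivalent in Le Cam's sense as soon as $s>1/2$. The main tool is a coupling of Poisson and Gaussian noise with logarithmic error on the H\"older ball, valid for $s>d$ in any dimension.

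\smallskip\noindent{\sl Keywords:} sequential analysis, statistical decision problem, average sample number, asymptotic equivalence, Gaussian white noise, unbounded loss, strong approximation
}

\section{\normalsize INTRODUCTION}\label{s1}

Let $X_1,X_2,\dots$ be independent and identically distributed observations whose law is determined by an unknown probability density $f$ on $[0,1]^d$. We ask how much the cost of optimal sequential inference about $f$ depends on which of two standard forms the observations take.

Fix $s>0$ and $0<b<1<M$. Let $q$ be the largest integer strictly less than $s$, and let
$$
\|f\|_{C^s}=\max_{|i|\leq q}\|\partial^i f\|_\infty+\max_{|i|=q}\,\sup_{x\neq y}\frac{|\partial^i f(x)-\partial^i f(y)|}{|x-y|^{s-q}} .
$$
Denote by $\F$ the set of probability densities with $f\geq b$ and $\|f\|_{C^s}\leq M$. It is compact in the uniform norm. The parameter space $\Theta$ is any non-empty subset of $\F$.

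In the {\em density model} $\mD$, the observation $X_i$ is a point of the cube with density $f$. In the {\em white noise model} $\mG$, it is the Gaussian process
$$
X_i(\phi)=2\int\phi\sqrt f\,dx+B_i(\phi),\qquad \phi\in L^2([0,1]^d),
$$
where $B_1,B_2,\dots$ are independent standard white noises. We identify such a process with its sequence of coefficients in an orthonormal basis. The Kullback--Leibler divergences per observation are
\begin{equation}\label{KL}
K^\mD(f,g)=\int\Big(f\log\frac fg-f+g\Big)dx,\qquad K^\mG(f,g)=2\int(\sqrt f-\sqrt g)^2dx .
\end{equation}

A {\em sequential procedure} $(\tau,\delta)$ consists of a stopping time $\tau$ and a terminal decision $\delta$, which is based on $X_1,\dots,X_\tau$ and takes values in a measurable space $\mathscr D$. Both may use auxiliary randomization. On $\{\tau=\infty\}$ we give $\delta$ an extra value $*$, which carries no loss.

Novikov \cite{Novikov} studies the following general problem. We are given a measurable loss $w\geq0$, disjoint sets $\Theta_1,\Theta_2,\ldots\subset\Theta$ (finitely many), bounds $w_i>0$, and two probability measures $\pi_1,\pi_2$ on $\Theta$. The weighted average sample number
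$$
N(\tau)=\int E_f\tau\,d\pi_2(f)
$$
is to be minimized subject to
\begin{equation}\label{constr}
W_i(\tau,\delta)=\int_{\Theta_i}E_f\,w(f,\delta)\,d\pi_1(f)\leq\lambda w_i\quad\mbox{for all }i,
\end{equation}
with $\lambda=1$. For $\lambda\geq 1$, we write $N_\mM(\lambda)$ for the infimum of $N(\tau)$ under (\ref{constr}) in the model $\mM\in\{\mD,\mG\}$. In \cite{Novikov}, optimal procedures are described by a backward induction that has to be carried out anew for each model. The statement of the problem, however, does not refer to the model. So one may hope to solve it once, for white noise, and to carry the solution over to densities.

The known equivalence theorems do not justify this. For $d=1$ and $s>1/2$, Nussbaum \cite{Nussbaum} proved that samples of size $n$ from $\mD$ and $\mG$ can be transformed into each other with a total variation error tending to zero. See \cite{BCLZ} for an explicit construction, \cite{RSH} for the rate, and \cite{BrownZhang} for the failure at $s=1/2$. This controls risks up to an additive error, and only for bounded losses. In (\ref{constr}) the loss may be unbounded, and the $w_i$ are often exponentially small in the sample size. We therefore need a {\em relative} error.

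A relative error has a price. Consider testing $f$ against $g$, with both error probabilities at most $\alpha$ and with $\pi_2$ concentrated at $f$. By Wald's results \cite{Wald}, for any fixed $\lambda$,
\begin{equation}\label{wald}
N_\mM(\lambda)\sim\frac{\log(1/\alpha)}{K^\mM(f,g)},\qquad\alpha\to0,
\end{equation}
and the two divergences (\ref{KL}) are different.

Let $(\mS,\mT)$ be either $(\mD,\mG)$ or $(\mG,\mD)$. The {\em source} $\mS$ is the model actually observed, and the {\em target} $\mT$ is the model for which a procedure was designed. Define
\begin{equation}\label{rho}
\rho(f)=\max\Big\{1,\ \sup_{g\in\Theta,\,g\neq f}\frac{K^\mT(f,g)}{K^\mS(f,g)}\Big\},\qquad f\in\F .
\end{equation}
We say that procedures {\em transfer} from $\mT$ to $\mS$ if for every $\eps>0$ there is a constant $C_\eps$ with the following property. For any decision space and any procedure $(\tau,\delta)$ in $\mT$, there is a procedure $(\tau',\delta')$ in $\mS$ such that
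\begin{align}
P_f(\delta'\in A)&\leq(1+\eps)P_f(\delta\in A),\label{tr1}\\
E_f\tau'&\leq(\rho(f)+\eps)E_f\tau+C_\eps\label{tr2}
\end{align}
for all $f\in\Theta$ and all measurable $A\subset\mathscr D\cup\{*\}$. By (\ref{tr1}), every risk, however small, is multiplied by at most $1+\eps$. By (\ref{tr2}), the change of model costs no more, to first order, than it does in the worst test of two simple hypotheses.

Our main result is that, for $\Theta=\F$ and in each direction, {\em procedures transfer if and only if $s>d$}. For $s>d$ they transfer for every $\Theta\subset\F$ (Theorem \ref{main}). For $s\leq d$ and $\Theta=\F$ they do not, even if $\rho$ is replaced by an arbitrary finite function (Theorem \ref{rough}).

Exact comparison of large samples of fixed size, for finitely many parameter values, is governed by R\'enyi divergences \cite{MPST,FFHT}. Kullback--Leibler ratios occur as conversion rates for two hypotheses in \cite{WangWilde}. The closest work to ours is that of Li and Liu \cite{LiLiu}. They reproduce exactly an experiment generated by one source from a random number of observations of another, at a cost governed by such ratios. Thus the form of (\ref{rho}) is not new. For the models considered here, however, exact reproduction with a finite mean sample size is impossible for every $s$ (Theorem \ref{rough} iii)). What we add is the infinite-dimensional theorem with relative error and its smoothness threshold. Local Gaussian limits of sequential experiments are treated in \cite{Adusumilli}, and large-deviation limits of experiments in \cite{PS}.

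Section 2 reduces the transfer to a simulation problem. Section 3 constructs the coupling. Section 4 proves the transfer for $s>d$ and applies it to optimal sample numbers and Bayes risks. Section 5 contains the converse.

Below, $C$ denotes positive constants that may change from line to line. They depend only on $d,s,b,M$ and on the quantities $\eps,\eta,p$ when these have been fixed. The $L^p$-norm of a random variable $\xi$ is written $\|\xi\|_{(p)}$.

\section{\normalsize REDUCTION TO A SIMULATION PROBLEM}\label{s2}

We use (\ref{KL}) for any functions with values in $[b,M]$, whether or not they are densities. Both integrands equal $(f-g)^2/(2f)+O(|f-g|^3)$, and they vanish only where $f=g$. Hence
\begin{equation}\label{quad}
\begin{gathered}
C^{-1}\|f-g\|_2^2\leq K^\mM(f,g)\leq C\|f-g\|_2^2,\\
|K^\mD(f,g)-K^\mG(f,g)|\leq C\|f-g\|_\infty\|f-g\|_2^2 .
\end{gathered}
\end{equation}
So $K^\mT/K^\mS$, set equal to $1$ on the diagonal, is continuous on the compact set $\F\times\F$. It follows that $\rho$ is bounded and uniformly continuous on $\F$, uniformly in the choice of $\Theta$.

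A {\em simulator of length $n$} is a procedure $(\tau_n,\delta_n)$ in $\mS$ whose decision is a string of $n$ observations of the type used in $\mT$. Let $Q_f^n$ be the law of $n$ genuine observations in $\mT$.

\begin{lemma}\label{red}
Let $\kappa>0$. Suppose that for every $\eta>0$ and all sufficiently large $n$ there is a simulator of length $n$ such that
\begin{align}
P_f(\delta_n\in A)&\leq\exp(Cn^{-\kappa})\,Q_f^n(A)&&\mbox{for all $A$ and all }f\in\Theta,\label{sim1}\\
E_f\tau_n&\leq(\rho(f)+\eta)n&&\mbox{for all }f\in\F.\label{sim2}
\end{align}
Then procedures transfer from $\mT$ to $\mS$. Moreover, if $\tau\leq m$ for a constant $m\geq1$, then $E_f\tau'\leq C_\eps m$ for all $f\in\F$.
\end{lemma}

{\bf Proof.} Fix $\eta>0$ and a large integer $n_0$. Put $m_0=0$ and
$$
n_i=n_0+\lceil\eta m_i\rceil,\qquad m_{i+1}=m_i+n_i,\qquad i=0,1,\dots
$$
By induction, $n_i\geq n_0(1+\eta)^i$. So we can choose $n_0$ with $\exp(C\sum_i n_i^{-\kappa})\leq1+\eta$.

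Run simulators of lengths $n_0,n_1,\dots$ one after another, each on fresh observations, and concatenate the outputs. The blocks are independent. For $f\in\Theta$, the law of the resulting sequence is therefore at most $1+\eta$ times the law of a genuine sequence in $\mT$. This holds on cylinder sets by (\ref{sim1}), and on all measurable sets by the monotone class theorem.

Apply $(\tau,\delta)$ to the simulated sequence, and call the result $(\tilde\tau,\delta')$. Then (\ref{tr1}) holds with $\eta$ in place of $\eps$, and $E_f\tilde\tau\leq(1+\eta)E_f\tau$ for $f\in\Theta$.

We produce block $i$ only if $\tilde\tau>m_i$. This event is independent of the cost of block $i$. Hence, for all $f\in\F$, the number $\tau'$ of source observations satisfies
$$
E_f\tau'\leq(\rho(f)+\eta)E_f\sum_i n_iI_{\{m_i<\tilde\tau\}}\leq(\rho(f)+\eta)\big((1+\eta)E_f\tilde\tau+n_0+1\big).
$$
Since $\rho$ is bounded, both assertions follow on taking $\eta$ small. $\Box$

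\section{\normalsize COUPLING OF POISSON AND GAUSSIAN NOISE}\label{s3}

It is convenient to let the sample size vary continuously. Let $\nu>0$, and let $f$ be a function on the cube with values in $[b,M]$. The {\em experiment of size $\nu$} in $\mD$ is a Poisson process $\Pi$ with intensity $\nu f$. In $\mG$ it is the process
$$Y(\phi)=2\nu\int\phi\sqrt f\,dx+\sqrt\nu\,B(\phi).$$
For $f\in\F$, either experiment costs at most $\nu+1$ observations on average. For the first, take a Poisson number of observations. For the second, rescale the sum of $\lceil\nu\rceil$ observations and add independent white noise.

Given a known function $f_0$ with values in $[b,M]$, define the {\em residuals}
$$
Z^\mD(\phi)=\int\frac{\phi}{\sqrt{f_0}}\,(d\Pi-\nu f_0\,dx),\qquad Z^\mG(\phi)=Y(\phi)-2\nu\int\phi\sqrt{f_0}\,dx .
$$
When $f=f_0$, both have mean zero and variance $\nu\|\phi\|_2^2$.

We expand them in piecewise polynomials, as in \cite{Alpert}. Let $V_j$ be the space of functions that are polynomials of degree at most $q$ on each dyadic cube of side $2^{-j}$, and let $V_{-1}=\{0\}$. Let $e_j(x)$ be the vector of values at $x$ of an orthonormal basis of $V_j\ominus V_{j-1}$. Then
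\begin{equation}\label{basis}
\dim e_j\leq C2^{jd},\qquad|e_j(x)|^2\leq C2^{jd},\qquad\Big|\int\phi\,e_j\,dx\Big|\leq C2^{-js}\|\phi\|_{C^s}.
\end{equation}
The second bound holds because $|e_j(x)|^2$ is at most the diagonal value of the reproducing kernel of $V_j$. The third follows from Taylor's formula. Put
$$\|Z\|_*=\sum_{j\geq0}2^{-js}|Z(e_j)|.$$
For each $\phi\in C^s$, and for $Z$ a residual or a difference of residuals, (\ref{basis}) gives, almost surely under $f_0$,
\begin{equation}\label{dual}
|Z(\phi)|\leq C\|\phi\|_{C^s}\|Z\|_* .
\end{equation}

We shall use the following fact \cite[Theorem 8.3.1]{AGS}. Let $p>1$, and let $\mu_u$, $0\leq u\leq\nu$, be a weakly continuous family of laws with finite $p$-th moments on a Euclidean space. Suppose that a Borel vector field $\bar v_u$ satisfies
$$\frac d{du}\int F\,d\mu_u=\int DF(z)[\bar v_u(z)]\,d\mu_u(z)$$
for all smooth compactly supported $F$. Then the Wasserstein distance satisfies
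\begin{equation}\label{AGS}
\mathcal W_p(\mu_0,\mu_\nu)\leq\int_0^\nu\|\bar v_u\|_{L^p(\mu_u)}\,du .
\end{equation}

\begin{theorem}\label{coupling}
Let $s>d$, $p\geq2$ and $\nu\geq2$, and let $f_0$ be measurable with values in $[b,M]$. The two experiments of size $\nu$ with parameter $f_0$ can be defined on one probability space so that
\begin{equation}\label{coup}
\big\|\,\|Z^\mD-Z^\mG\|_*\big\|_{(p)}\leq C\log\nu .
\end{equation}
Moreover, $\big\|\,\|Z^\mM\|_*\big\|_{(p)}\leq C\sqrt\nu$ for $\mM=\mD,\mG$.
\end{theorem}

{\bf Proof.} Fix $r\in(d,s)$ and an integer $m$ with $2^{md}\geq\nu^2$. We first couple the levels $j\leq m$. On vectors $z=(z_0,\dots,z_m)$, where the block $z_j$ has the dimension of $e_j$, we use the Euclidean norm $|z|_r=(\sum_j2^{-2jr}|z_j|^2)^{1/2}$. It satisfies
\begin{equation}\label{norms}
C^{-1}\sum_j2^{-js}|z_j|\leq|z|_r\leq\sum_j2^{-jr}|z_j| .
\end{equation}
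Gradients and dot products below refer to the ordinary, unweighted coordinates.

Let $\xi_j=e_j/\sqrt{f_0}$ and $\xi=(\xi_0,\dots,\xi_m)$, so that $\int\xi\xi^{\top}f_0\,dx$ is the identity matrix. For $0\leq u\leq\nu$, let $\Pi_u$ be a Poisson process with intensity $uf_0$. Let $G_u$ be an independent centered Gaussian vector with independent coordinates, where those of block $j$ have variance
$$
\sigma_j^2=\nu-u+(j+1)^22^{jd}.
$$
Let $\mu_u$ be the law of
$$S_u=\int\xi\,(d\Pi_u-uf_0\,dx)+G_u.$$
For smooth compactly supported $F$, the Poisson and Gaussian generators give
$$
\frac d{du}EF(S_u)=E\int\Big[F(S_u+\xi)-F(S_u)-\xi\cdot\nabla F(S_u)-\tfrac12\xi^{\top}\nabla^2F(S_u)\xi\Big]f_0\,dx .
$$

Now pass from $0$ to $\xi(x)$ one block at a time, from coarse to fine, through the points
$$z_{j,y}=(\xi_0,\dots,\xi_{j-1},y\xi_j,0,\dots,0),\qquad 0\leq y\leq1.$$
Writing $\nabla_j$ for the gradient in block $j$, the expression in square brackets equals
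$$
\sum_{j=0}^m\int_0^1\xi_j\cdot\Big[\nabla_jF(S_u+z_{j,y})-\nabla_jF(S_u)-(z_{j,y}\cdot\nabla)\nabla_jF(S_u)\Big]dy .
$$
Let $\Sigma_u$ be the covariance matrix of $G_u$, and put
$$
\zeta=z_{j,y}^{\top}\Sigma_u^{-1}G_u,\qquad\omega=z_{j,y}^{\top}\Sigma_u^{-1}z_{j,y},\qquad H_{j,y}(x)=e^{\zeta-\omega/2}-1-\zeta .
$$
By the Gaussian shift formula and Gaussian integration by parts, the last bracket has the same expectation as $\nabla_jF(S_u)H_{j,y}(x)$. Therefore
\begin{equation}\label{cont}
\frac d{du}EF(S_u)=E\sum_jv_j\cdot\nabla_jF(S_u),\qquad v_j=\int_0^1\!\!\int e_j\sqrt{f_0}\,H_{j,y}\,dx\,dy .
\end{equation}

The variable $\zeta$ is normal with mean $0$ and variance $\omega$. By (\ref{basis}),
$$
\omega\leq C\sum_{l\leq j}\frac{2^{ld}}{\sigma_l^2}\leq C\min\Big\{1,\frac{2^{jd}}{\nu-u+1}\Big\}.
$$
As $\omega$ is bounded, Taylor's formula gives $\|H_{j,y}(x)\|_{(p)}\leq C\omega$. By Bessel's inequality,
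$$|v_j|\leq\int_0^1\Big(\int f_0H_{j,y}^2\,dx\Big)^{1/2}dy.$$
Minkowski's inequality then yields $\|\,|v_j|\,\|_{(p)}\leq C2^{jd}/(\nu-u+1)$. Since $r>d$, we get from (\ref{norms}) that
$$\big\|\,|v|_r\big\|_{(p)}\leq \frac C{\nu-u+1}.$$
By (\ref{cont}), we can apply (\ref{AGS}) with $\bar v_u(z)=E(v\mid S_u=z)$ and the norm $|\cdot|_r$. This gives $\mathcal W_p(\mu_0,\mu_\nu)\leq C\log\nu$.

The laws $\mu_0$ and $\mu_\nu$ are those of $(Z^\mG(e_j))_{j\leq m}$ and $(Z^\mD(e_j))_{j\leq m}$, each with an independent copy of $G_\nu$ added. Also,
$$\big\|\,|G_\nu|_r\big\|_{(p)}\leq C\sum_j(j+1)2^{j(d-r)}\leq C.$$
By the triangle inequality, the two coefficient vectors are within Wasserstein distance $C\log\nu$. Take an optimal coupling of them, and complete each experiment using its conditional law given its coefficients. By (\ref{norms}), the levels $j\leq m$ contribute at most $C\log\nu$ to (\ref{coup}).

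For $j>m$ we have $\nu\leq2^{jd/2}$. Moreover,
$$|Z^\mD(e_j)|\leq C2^{jd/2}\big(\Pi([0,1]^d)+\nu\big),\qquad\big\|\,|Z^\mG(e_j)|\,\big\|_{(p)}\leq C2^{jd/2}\sqrt\nu.$$
So both $L^p$-norms are at most $C2^{jd}$, and these levels contribute at most $C$. This proves (\ref{coup}).

The last displayed Gaussian bound holds for all $j$. It gives the final assertion for $\mG$, and (\ref{coup}) then gives it for $\mD$. $\Box$

\begin{remark}\rm
For $d=1$, a logarithmic error is available from the Koml\'os--Major--Tusn\'ady construction \cite{KMT}. Its multivariate versions \cite{Koltchinskii,Rio} rest on Haar expansions, which do not benefit from smoothness beyond one derivative. Bounding a Wasserstein distance by the speed of an interpolation is a known method in normal approximation \cite{LNP,Bonis}. The particular feature of the proof above is the order in which the blocks are moved. It makes the speed at level $j$ depend only on the levels up to $j$.
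\end{remark}

\section{\normalsize TRANSFER OF PROCEDURES FOR SMOOTH DENSITIES}\label{s4}

In this section $s>d$. Divide the cube into $k^d$ equal cubic {\em cells}. An experiment of size $n$ splits into independent parts, one for each cell. If a cell is rescaled to the unit cube, its part becomes an experiment of size $\nu=n/k^d$. Norms, residuals and divergences in a cell always refer to the rescaled functions.

For $f_0,g\in\F$, the log-likelihood ratio of $g$ to $f_0$ in a cell $J$ is
\begin{equation}\label{llr}
\ell_J^\mM=Z_J^\mM(\phi^\mM)-\nu K_J^\mM,\qquad\phi^\mD=\sqrt{f_0}\log\frac g{f_0},\qquad\phi^\mG=2(\sqrt g-\sqrt{f_0}).
\end{equation}
Here $Z^\mM_J$ is the residual with respect to $f_0$, and $K_J^\mM$ is $K^\mM(f_0,g)$ computed in the cell. Let $a_J$ be $\|g-f_0\|_2$ computed in the cell. The divergence on the whole cube is $k^{-d}\sum_JK_J^\mM$.

\begin{lemma}\label{local}
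If $t\geq k^{-s}$, then in every cell
$$
\|g-f_0\|_{C^s}+\|\phi^\mD\|_{C^s}+\|\phi^\mG\|_{C^s}\leq C(a_J+t),\qquad\|\phi^\mD-\phi^\mG\|_{C^s}\leq C(a_J+t)^2 .
$$
\end{lemma}

{\bf Proof.} After rescaling, $h=g-f_0$ differs from its Taylor polynomial of degree $q$ by at most $Ck^{-s}$ in $C^s$. All norms on such polynomials are equivalent, so $\|h\|_{C^s}\leq C(a_J+k^{-s})$.

We can write $\phi^\mM=h\,\Psi_\mM(f_0,g)$ and $\phi^\mD-\phi^\mG=h^2\,\Psi(f_0,g)$, with $\Psi_\mM$ and $\Psi$ smooth on $(0,\infty)^2$. These compositions are bounded in $C^s$, because $f_0$ and $g$ are bounded in $C^s$ and take values in $[b,M]$. It remains to use the inequality $\|\phi_1\phi_2\|_{C^s}\leq C\|\phi_1\|_{C^s}\|\phi_2\|_{C^s}$. $\Box$

\begin{theorem}\label{main}
Let $s>d$ and $\Theta\subset\F$, and let $(\mS,\mT)$ be $(\mD,\mG)$ or $(\mG,\mD)$. Then procedures transfer from $\mT$ to $\mS$, that is, {\rm(\ref{tr1})} and {\rm(\ref{tr2})} can be achieved for every $\eps>0$.

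If $f$ is a non-isolated point of $\Theta$, the coefficient of $E_f\tau$ in {\rm(\ref{tr2})} cannot be replaced by a number less than $\rho(f)$, for any values of $\eps$ and $C_\eps$.
\end{theorem}

{\bf Proof.} We verify the hypothesis of Lemma \ref{red} with $\kappa=(s-d)/(8s+4d)$. Fix $\eps\in(0,1)$. For a large real number $n$, let
$$
k=\lceil n^{1/(2s+d)}\rceil,\qquad\nu=n/k^d,\qquad t=n^\kappa\nu^{-1/2}.
$$
Then
\begin{equation}\label{scales}
k^{-s}\leq\nu^{-1/2}\leq t,\qquad\nu t^2=n^{2\kappa},\qquad nt^3\leq Cn^{-\kappa}.
\end{equation}
We describe a {\em trial}, which either fails or outputs an imitation of the target experiment of size $n$. It uses three independent source experiments.

\smallskip
{\em Step 1. The trial.} First take a {\em pilot} experiment of size $\eps n$. In each cell it gives an unbiased estimate of $\int fe_0\,dx$ if $\mS=\mD$, or of $\int\sqrt fe_0\,dx$ if $\mS=\mG$. By Bernstein's inequality or the Gaussian tail bound, all these estimates are accurate to $C\sqrt{(\log n)/\nu}$ with probability at least $1-1/n$.

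The corresponding polynomial projections differ from $f$, or from $\sqrt f$, by at most $Ck^{-s}$ in the uniform norm. Fix a finite $\nu^{-1/2}$-net of $\F$. Let $f_0$ be the member of the net which, or whose square root, is uniformly closest to the estimated piecewise polynomial. Then for every $f\in\F$, with $P_f$-probability at least $1-1/n$,
\begin{equation}\label{pilot}
\|f_0-f\|_\infty\leq C\sqrt{(\log n)/\nu}.
\end{equation}

Next take a {\em main} experiment of size $n$. In each cell consider the coupling of Theorem \ref{coupling} for the parameter $f_0$, with an exponent $p$ to be fixed in Step 2. Draw the target part from its conditional law given the observed source part, independently for different cells. Call the result $\tilde Y$. Given the pilot, if the main experiment has parameter $f_0$, then $\tilde Y$ is exactly a target experiment with parameter $f_0$.

Finally take a {\em control} experiment of size $\beta n$, where
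$$\beta=\rho(f_0)-1+\eps.$$
Let $\check Z_J$ be its residuals with respect to $f_0$. The trial succeeds, and outputs $\tilde Y$, if in every cell
\begin{equation}\label{accept}
\|Z_J^\mS-Z_J^\mT\|_*\leq\nu t^2,\qquad\|Z_J^\mT\|_*\leq\nu t,\qquad\|\check Z_J\|_*\leq\nu t .
\end{equation}

Given $f_0$, the three experiments have total size $(\rho(f_0)+2\eps)n$. By (\ref{pilot}) and the uniform continuity of $\rho$, for large $n$ the expected cost of a trial is at most $(\rho(f)+3\eps)n$ for all $f\in\F$.

\smallskip
{\em Step 2. The probability of failure.} Let $f\in\F$, and fix a value of $f_0$ satisfying (\ref{pilot}). Under the parameter $f_0$, a given cell violates (\ref{accept}) with probability at most $Cn^{-\kappa p}$. This follows from Theorem \ref{coupling}, (\ref{scales}) and Markov's inequality, since $\eps\leq\beta\leq C$.

The rule for drawing $\tilde Y$ does not involve $f$. So the likelihood ratio of $f$ to $f_0$ for all the variables of one cell is that of the main and control data in the cell. For an experiment of size $\nu$, the second moment of the likelihood ratio is
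$$\exp\Big(\nu\int\frac{(f-f_0)^2}{f_0}\,dx\Big)\ \mbox{ in }\mD,\qquad\exp\Big(4\nu\int(\sqrt f-\sqrt{f_0})^2dx\Big)\ \mbox{ in }\mG.$$
By (\ref{pilot}), the second moment for the two experiments together is at most $n^{C_1}$, where $C_1$ does not depend on $p$.

By the Cauchy--Schwarz inequality, the $P_f$-probability that some cell violates (\ref{accept}) is at most $Ck^dn^{(C_1-\kappa p)/2}$. Fix $p\geq 2$ with $\kappa p\geq C_1+5$. Then, for large $n$, the trial fails with probability at most $2/n$, for all $f\in\F$.

\smallskip
{\em Step 3. The law of the output.} Let $g\in\Theta$, and let $\bar Q_g$ be the law of the target experiment of size $n$. We show that for large $n$ and for {\em every} value of $f_0$,
\begin{equation}\label{dom}
P_g(\mbox{success},\ \tilde Y\in A\mid f_0)\leq\exp(Cn^{-\kappa})\,\bar Q_g(A).
\end{equation}

By (\ref{llr}),
$$
\ell_J^\mS-\ell_J^\mT=(Z_J^\mS-Z_J^\mT)(\phi^\mS)+Z_J^\mT(\phi^\mS-\phi^\mT)+\nu(K_J^\mT-K_J^\mS).
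$$
When the first two conditions in (\ref{accept}) hold, (\ref{dual}) and Lemma \ref{local} therefore give
\begin{equation}\label{b1}
\ell_J^\mS-\ell_J^\mT\leq\nu(K_J^\mT-K_J^\mS)+C\nu t(a_J+t)^2 .
\end{equation}
For the control experiment, a change of measure from $g$ to $f_0$ and the same estimates give
\begin{equation}\label{b2}
\log P_g(\|\check Z_J\|_*\leq\nu t\mid f_0)\leq\min\big\{0,\,-\beta\nu K_J^\mS+C\nu t(a_J+t)\big\}.
\end{equation}
Let $\Delta_J$ be the sum of the right-hand sides of (\ref{b1}) and (\ref{b2}). It depends only on $f_0$ and $g$.

Now change the measure of the main experiment from $g$ to $f_0$. The control cells are independent of each other and of the main experiment. So the left-hand side of (\ref{dom}) is at most
$$
\exp\Big(\sum_J\Delta_J\Big)\,E_{f_0}\Big[\exp\Big(\sum_J\ell_J^\mT\Big)I_{\{\tilde Y\in A\}}\Big]=\exp\Big(\sum_J\Delta_J\Big)\,\bar Q_g(A).
$$
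It remains to bound $\sum_J\Delta_J$.

Call a cell {\em large} if $a_J>\Gamma t$, where $\Gamma\geq1$ is a constant, and {\em small} otherwise. Since $a_J\leq M$, (\ref{quad}) shows that in a large cell
$$t(a_J+t)+t(a_J+t)^2\leq C\Gamma^{-1}K_J^\mS.$$
We can therefore fix $\Gamma$, depending on $\eps$, so that
\begin{equation}\label{large}
\Delta_J\leq\nu\big(K_J^\mT-(\rho(f_0)+\eps/2)K_J^\mS\big)\qquad\mbox{for large cells.}
\end{equation}
In a small cell, $|K_J^\mT-K_J^\mS|\leq Ct^3$ by (\ref{quad}) and Lemma \ref{local}, so $\Delta_J\leq C\nu t^3$. The small cells thus contribute at most $Cnt^3\leq Cn^{-\kappa}$.

We claim that the total contribution of the large cells is non-positive. By (\ref{quad}), there is $\gamma>0$, depending on $\eps$, such that $\|g-f_0\|_\infty\leq\gamma$ implies $K_J^\mT\leq(1+\eps/2)K_J^\mS$ in every cell. In this case the claim follows from (\ref{large}), because $\rho\geq1$.

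Suppose now that $\|g-f_0\|_\infty>\gamma$. The members of $\F$ are uniformly Lipschitz, so $K^\mS(f_0,g)\geq1/C$. The small cells account for at most $Ct^2$ of $K^\mS(f_0,g)$. Hence (\ref{large}) and (\ref{rho}) give
\begin{align*}
\frac1n\sum_{J\ {\rm large}}\Delta_J&\leq K^\mT(f_0,g)-(\rho(f_0)+\eps/2)K^\mS(f_0,g)+Ct^2\\
&\leq-\frac\eps2K^\mS(f_0,g)+Ct^2 .
\end{align*}
This is negative for large $n$, because $t\to0$. The claim, and with it (\ref{dom}), is proved.

\smallskip
{\em Step 4. The simulator.} Let $n$ now be an integer. If $\mT=\mG$, the experiment of size $n$ is the sum of $n$ observations. After a successful trial, we draw the summands from their conditional law given the sum, which does not depend on $f$.

If $\mT=\mD$, we run the trial with $(1+\eps)n$ in place of $n$. We also declare failure if $\tilde Y$ has fewer than $n$ points. By Step 2 and (\ref{dom}), this has small probability for $f\in\Theta$, but (\ref{sim2}) requires a bound on all of $\F$. To get it, note that (\ref{accept}) and (\ref{basis}) imply $|Z_J^\mD(\sqrt{f_0})|\leq C\nu t$ in every cell, almost surely. So a successful trial has $(1+\eps)n+O(nt)$ points, and for large $n$ the additional failure does not occur. We output $n$ of the points, chosen at random and in random order. Applied to a genuine Poisson process, this operation yields a measure not exceeding $Q_f^n$.

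Repeat independent trials until the first success. The law of the output is the law on success divided by the probability of success, which is at least $1-2/n$. So (\ref{dom}) gives (\ref{sim1}). The expected cost is at most
$$\frac{(1+\eps)(\rho(f)+3\eps)n}{1-2/n}.$$
Taking $\eps$ small in terms of $\eta$ gives (\ref{sim2}). By Lemma \ref{red}, procedures transfer.

\smallskip
{\em Step 5. Optimality.} Suppose that (\ref{tr1}) can always be achieved together with $E_f\tau'\leq rE_f\tau+C_\eps$. Apply this to the testing problem (\ref{wald}), for any $g\in\Theta$ with $g\neq f$. Letting $\alpha\to0$ gives $r\geq K^\mT(f,g)/K^\mS(f,g)$. If $f$ is not isolated, we can let $g\to f$, and (\ref{quad}) gives $r\geq1$ as well. Hence $r\geq\rho(f)$. $\Box$

\begin{remark}\rm
Localizing with a pilot estimate and coupling on small pieces of the sample space follow Nussbaum \cite{Nussbaum}. Confirming a tentative result, and starting again on failure, is a device familiar from feedback coding \cite{YI}. Here the confirmation is done cell by cell. It absorbs the difference between the two likelihoods in exactly those cells where that difference is not negligible.
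\end{remark}

Integrating (\ref{tr1}) and (\ref{tr2}), we obtain the following comparison for the conditional problem of the Introduction.

\begin{corollary}\label{c1}
Let $s>d$ and $\rho^*=\sup_{f\in\Theta}\rho(f)$. For every $\eps>0$,
$$
N_\mS(1+\eps)\leq(\rho^*+\eps)N_\mT(1)+C_\eps ,
$$
where $C_\eps$ does not depend on $\mathscr D$, $w$, $\Theta_i$, $w_i$, $\pi_1$ or $\pi_2$.
\end{corollary}

\begin{remark}\label{r3}\rm
Since $K^\mD(f,g)\geq\int(\sqrt f-\sqrt g)^2dx$, we have $\rho\leq2$ when the source is $\mD$. So, for $s>d$, any white noise procedure can be run with about two sample points per Gaussian observation, or fewer. In both directions, (\ref{quad}) gives $\rho^*\leq1+C\,{\rm diam}\,\Theta$, with the diameter taken in the uniform norm.
\end{remark}

In Bayesian problems with bounded loss, the factor $\rho$ matters only when the sample size is logarithmic in the cost. Let $\pi_1=\pi_2=\pi$, and let
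$$
R_\mM(c)=\inf_{(\tau,\delta)}\int E_f\big(c\tau+w(f,\delta)\big)\,d\pi(f)
$$
be the Bayes risk when each observation costs $c$.

\begin{corollary}\label{c2}
Let $s>d$ and $\eps>0$. For every prior $\pi$ on $\F$, every loss with $0\leq w\leq1$, and $0<c\leq1/2$,
$$
R_\mS(c)\leq(1+\eps)R_\mT(c)+C_\eps\,c\log(1/c).
$$
In particular, $R_\mD(c)/R_\mG(c)\to1$ as $c\to0$, whenever $R_\mG(c)/(c\log(1/c))\to\infty$.
\end{corollary}

{\bf Proof.} Take a procedure in $\mT$ with Bayes risk $R\leq2$, and truncate it at $m=\lceil c^{-2}\rceil$ with an arbitrary decision. By Markov's inequality, this adds at most $R/(cm)\leq2c$ to the risk.

By Remark \ref{r3}, we can fix $\gamma>0$ such that $\rho^*\leq1+\eps/2$ whenever $\Theta$ is a ball of radius $\gamma$ in $\F$. Fix a finite $\gamma/4$-net of $\F$. Using $C\log(1/c)$ observations, we can select a member of the net that is within $\gamma$ of $f$ with probability at least $1-c^2$. Indeed, it suffices to estimate a fixed number of cell averages of $f$, or of $\sqrt f$, to a fixed accuracy.

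Now transfer the truncated procedure on fresh observations, with $\eps/2$ in place of $\eps$ and with the selected ball as $\Theta$. If the ball contains $f$, the risk at $f$ is multiplied by at most $1+\eps$ and increased by at most $Cc$. If it does not, the conditional risk is at most $1+Ccm\leq C/c$, by the last assertion of Lemma \ref{red}. The second case has probability at most $c^2$. Adding the cost of the selection and integrating over $\pi$ proves the inequality. The last assertion follows by using it in both directions. $\Box$

\section{\normalsize FAILURE OF TRANSFER FOR ROUGH DENSITIES}\label{s5}

In this section $s>0$ is arbitrary and $\Theta=\F$. The problems that separate the models ask the statistician to name one {\em false} hypothesis from a finite list. This task is known as exclusion, or antidistinguishability \cite{MNW}.

Fix a non-zero smooth function $\psi$, supported inside the unit cube, with $\int\psi\,dx=0$ and $|\psi|\leq1$. Divide the cube into $L=k^d$ cells, and let $\psi_j$ be the copy of $\psi$ contracted to cell $j$, with the same height. For $\sigma\in\{-1,0,1\}^L$ let
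$$
f_\sigma=1+a\sum_j\sigma_j\psi_j,\qquad a=a_0L^{-s/d}.
$$
We fix $a_0\in(0,1/2]$, independent of $k$, so small that all $f_\sigma$ belong to $\F$.

For a set $\Sigma$ of such vectors, the {\em exclusion problem} has decision space $\Sigma$ and loss $w(f,\sigma)=I_{\{f=f_\sigma\}}$. The measure $\pi_1$ is uniform on $\{f_\sigma:\sigma\in\Sigma\}$, and $\pi_2$ is concentrated at the uniform density. There is one constraint, with $\Theta_1=\Theta$.

Let $E_0$ denote expectation under the uniform density. Let $\Lambda_m(\sigma)$ be the likelihood ratio of $f_\sigma$ to that density after $m$ observations. If $N(\tau)=E_0\tau<\infty$, then
\begin{equation}\label{excl}
|\Sigma|\,W_1(\tau,\delta)=\sum_{\sigma\in\Sigma}P_{f_\sigma}(\delta=\sigma)=E_0\Lambda_\tau(\delta).
\end{equation}

\begin{lemma}\label{sep}
There is a constant $C_0$ such that the following holds for all $n\geq1$ and $L=k^d\geq2n$.

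{\rm a)} There is an exclusion problem with $N_\mG(1)\leq n$ and
$$N_\mD(\lambda)\geq\sqrt{nL}/C_0-C_0L^{s/d}\log\lambda\qquad\mbox{for all }\lambda\geq1.$$

{\rm b)} There is an exclusion problem with $N_\mD(1)\leq n$ and
$$N_\mG(\lambda)\geq\frac L{C_0\log(2eL/n)}\qquad\mbox{whenever }C_0L^{s/d}\log\lambda\leq n .$$
\end{lemma}

{\bf Proof.} a) Let $\Sigma=\{-1,1\}^L$. In $\mG$, take $n$ observations and choose in each cell the less likely sign. By independence of the cells, (\ref{excl}) equals $(2\Phi(-x))^L$, where $\Phi$ is the standard normal distribution function and
$$
x=\sqrt n\,\big\|\sqrt{1+a\psi_j}-\sqrt{1-a\psi_j}\big\|_2\geq a\|\psi\|_2\sqrt{n/L}.
$$
We have $2\Phi(-x)\leq e^{-x/2}$ for $x\geq0$. So $N_\mG(1)\leq n$ if we set
$$w_1=|\Sigma|^{-1}\exp\big(-a\|\psi\|_2\sqrt{nL}/2\big).$$

In $\mD$, every procedure has $\Lambda_\tau(\delta)\geq(1-a)^\tau\geq e^{-2a\tau}$. By (\ref{excl}) and Jensen's inequality, the constraint $W_1\leq\lambda w_1$ implies
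$$2aE_0\tau\geq a\|\psi\|_2\sqrt{nL}/2-\log\lambda.$$
This proves a).

b) Let $\Sigma$ consist of the vectors with at most $n$ non-zero entries. Then $\log|\Sigma|\leq n\log(2eL/n)$. In $\mD$, take $n$ observations. Put $\delta_j=0$ if cell $j$ is empty. Otherwise put $\delta_j=-{\rm sign}\,\psi_j(X_i)$, where $X_i$ is the first observation in cell $j$.

The factor $f_\delta(X_i)$ of $\Lambda_n(\delta)$ depends only on $X_1,\dots,X_i$. Its conditional $E_0$-mean given $X_1,\dots,X_{i-1}$ is $1-a\|\psi\|_1u_i$, where $u_i\geq1/2$ is the fraction of cells that are still empty. So $N_\mD(1)\leq n$ if we set
$$w_1=|\Sigma|^{-1}\exp\big(-an\|\psi\|_1/2\big).$$

In $\mG$, we have $\log\Lambda_m(\sigma)=S_m(\sigma)-mv_\sigma/2$. Under $E_0$, $S_m(\sigma)$ is a centered Gaussian random walk with step variance
$$v_\sigma=4\|\sqrt{f_\sigma}-1\|_2^2\leq v,\qquad v=4a^2n/L.$$
For $y>0$, the process $\exp(-yS_m(\sigma)-y^2vm/2)$ is a supermartingale. Stopping it and summing over $\sigma$, we obtain
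$$E_0\exp\big(-yS_\tau(\delta)-y^2v\tau/2\big)\leq|\Sigma|.$$
Let $E_0\tau<\infty$, so that $S_\tau(\delta)$ is integrable. Jensen's inequality and optimization over $y$ give
$$-E_0S_\tau(\delta)\leq\sqrt{2v\,E_0\tau\,\log|\Sigma|}.$$
Put $x=L^{-1}\log(2eL/n)\,E_0\tau$. Another application of Jensen's inequality yields
$$
\log E_0\Lambda_\tau(\delta)\geq-an\big(\sqrt{8x}+x\big).
$$
If $W_1\leq\lambda w_1$ and $\log\lambda\leq an\|\psi\|_1/4$, it follows from (\ref{excl}) that $\sqrt{8x}+x\geq\|\psi\|_1/4$. So $x$ is bounded below by a positive constant, which proves b). $\Box$

\begin{theorem}\label{rough}
Let $\Theta=\F$, and let $(\mS,\mT)$ be $(\mD,\mG)$ or $(\mG,\mD)$.

{\rm i)} Let $s\leq d$. For every $r>0$ there is $\eps>0$ such that, for every $n\geq 1$, some exclusion problem has $N_\mT(1)\leq n$ and $N_\mS(1+\eps)\geq rn$. Consequently, procedures do not transfer from $\mT$ to $\mS$, even if $\rho$ is replaced by any other finite function.

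{\rm ii)} Let $s<d$ and fix $\lambda\geq1$. There is $c_\lambda>0$ such that, for all large $n$, some exclusion problem has $N_\mT(1)\leq n$ and
$$
N_\mS(\lambda)\geq\begin{cases}c_\lambda\,n^{d/s}/\log n&\mbox{if }\mS=\mG,\\ c_\lambda\,n^{s/(2s-d)}&\mbox{if }\mS=\mD\mbox{ and }s>d/2.\end{cases}
$$
If $\mS=\mD$ and $s\leq d/2$, then for every large $n$ the value $N_\mS(\lambda)$ can be made arbitrarily large while $N_\mT(1)\leq n$.

{\rm iii)} For every $s>0$ there are exclusion problems with $N_\mT(1)\leq1$ and with $N_\mS(1)$ arbitrarily large. So not even one observation of $\mT$ can be simulated exactly for all $f\in\F$ with a finite average sample number at the uniform density.
\end{theorem}

{\bf Proof.} We use Lemma \ref{sep} a) for $\mS=\mD$, and Lemma \ref{sep} b) for $\mS=\mG$.

i) For a constant $A\geq2$, choose $L=k^d$ between $An$ and $2^dAn$. Then $L^{s/d}\leq2^dAn$. Choose $\eps\in(0,1]$ with $C_02^dA\log(1+\eps)\leq1$. The two lower bounds are then at least
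$$(\sqrt A/C_0-1)\,n\qquad\mbox{and}\qquad \frac{An}{C_0\log(2^{d+1}eA)}.$$
Both exceed $rn$ if $A$ is large.

Suppose procedures transferred with a finite factor $\rho_0$ at the uniform density. Taking $r=\rho_0+2$, we would get $(\rho_0+2)n\leq(\rho_0+1)n+C_\eps$ for all $n$, which is false.

ii) Since $N_\mS(\lambda)$ does not increase with $\lambda$, we may assume $\lambda>1$. For $\mS=\mG$, take the largest $L=k^d$ with $C_0L^{s/d}\log\lambda\leq n$. It is of order $n^{d/s}$. For $\mS=\mD$ and $s>d/2$, take the largest $L=k^d$ with $2C_0^2L^{s/d}\log\lambda\leq\sqrt{nL}$. It is of order $n^{d/(2s-d)}$. In both cases $L\geq2n$ for large $n$, and the lemma gives the stated bounds.

For $s\leq d/2$, the bound in a) is at least $(\sqrt n/C_0-C_0\log\lambda)\sqrt L$. For large $n$ this tends to infinity with $L$.

iii) Take $n=\lambda=1$ and let $L\to\infty$. $\Box$

\begin{remark}\rm
For $d=1$ and $1/2<s<1$, the two models are asymptotically equivalent by \cite{Nussbaum}. Yet by Theorem \ref{rough} ii), each of them needs polynomially more observations than the other in some problem. There is no contradiction, because the bounds $w_1$ in these problems are exponentially small and total variation approximations do not detect them. We do not claim that the exponents in ii) are the largest possible.
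\end{remark}

\end{document}
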